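# Robust Online Learning with a Dimension-Free Cost of Outliers in Nearly Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner can withstand $k$ outlier rounds by discarding large gradients. The added regret is proportional to $k$ times the norm of a good gradient. In dimension $d$, this norm is typically $\sqrt d$ times the size of the gradients in any single direction. The spectral filters of robust statistics avoid this factor, but they were designed for stored or i.i.d. data.

We obtain their guarantee in adversarial online convex optimization, at nearly the cost of gradient descent. Suppose the domain has diameter $D$, and the learner knows the horizon $T$ and a number $\lambda$ with $\sum_{t\in S}g_tg_t^\top\preceq\lambda \mathbf I$, where $S$ is the unknown set of good rounds. With probability $1-\delta$, our randomized learner has regret on $S$ at most
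$$2D\sqrt{\lambda+\textstyle\sum_{t\in S}\|g_t\|^2}+O\big(D\sqrt{k\lambda}\,\log^4T\big).$$
The number $k$ is unknown and the outliers are unbounded. The adversary sees every prediction, but not the learner's random bits. The learner stores $d\operatorname{polylog}(T/\delta)$ real numbers, and uses that many arithmetic operations and one projection per round. The term $D\sqrt{k\lambda}$ is unavoidable.

Deterministic learners need nearly quadratic memory for such a guarantee. With $s\in[d,d^2]$ bits, their worst-case regret on the unit ball is $\Omega(\sqrt{k\lambda}\,(d^2/s)^{1/4})$ when $k\ge d$ and $T\ge kd/\sqrt s$. A deterministic learner that stores $O(d\log^2T)$ real numbers attains the factor $d^{1/4}$ up to logarithms.

# 1 Introduction

Robust statistics and online learning both deal with adversarial data, but they measure the harm done by an outlier differently. We first define the setting, then review both lines of work and state our results. Vector norms are Euclidean, and $\|\cdot\|$ of a matrix is its operator norm.

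**Definition 1.1.** (Adversarial online learning)
Let $\mathcal H\subset\mathbb R^d$ be compact and convex, with diameter $D>0$. In round $t=1,\dots,T$ the learner predicts $h_t\in\mathcal H$. The adversary chooses a convex loss $f_t$ and reveals a subgradient $g_t$ of $f_t$ at $h_t$. The adversary knows the algorithm and has seen $h_1,\dots,h_t$. It does not see the learner's random bits or memory.

**Definition 1.2.** (Robust regret [18, 9])
For a set $S$ of rounds,
$$\text{Robust-Regret}_T(S)=\sup_{h^*\in\mathcal H}\sum_{t\in S}\big(f_t(h_t)-f_t(h^*)\big).$$

**Definition 1.3.** (Good set)
A set $S$ is *$(k,\lambda)$-good* if it omits at most $k$ rounds and $\sum_{t\in S}g_tg_t^\top\preceq\lambda \mathbf I$.

Definition 1.3 is a deterministic form of the usual second-moment assumption, and it does not restrict the order of the data. For linear prediction with the hinge, logistic or absolute loss, the matrix condition holds whenever the good features satisfy $\sum_{t\in S}x_tx_t^\top\preceq\lambda \mathbf I$.

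Throughout, $T\ge2$ and $L=1+\lceil\log_2T\rceil$. By appending rounds with zero loss, we assume that $T=2^{L-1}$.

## Statistics: Mean Estimation & Stochastic Optimization

Suppose the data have variance at most $\sigma^2$ in every direction and an $\epsilon$-fraction is corrupted. Given enough samples, spectral filtering estimates the mean within $O(\sigma\sqrt\epsilon)$ in any dimension [4, 16]. Gao et al. [10] obtain the corresponding rate for stochastic convex optimization on a stored sample.

Diakonikolas et al. [5] reduce the memory to nearly linear in $d$. Their one-pass algorithm needs $\tilde O(d^2/\epsilon)$ i.i.d. samples from a fixed corrupted distribution. Against stronger adversaries it takes several passes. Price and Xun [15] approximate the top eigenvector of an adversarially ordered stream in nearly linear memory, given a polylogarithmic spectral ratio. Kane et al. [12] study a different online problem, in which the coordinates of a fixed sample arrive over time. None of these results bounds the regret on an adversarial sequence.

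## Adversarial Online Learning

Tiedemann [18] proposed robust regret and bounded it by $O(\sqrt{(k+1)T}\log T)$ for bounded good losses, using strongly adaptive algorithms [2]. That thesis sets spectral filters aside for two reasons. They inspect whole populations of points, which appears to rule out streaming. Their batch estimates also appear to be useless without an i.i.d. assumption. The thesis closes by asking what can be done when the good losses are unbounded too.

Van Erven et al. [9] reduced the cost of the outliers to $O(DGk)$, where $G$ is the largest norm of a good gradient. They showed that this is optimal in terms of $G$. Zhang and Cutkosky [21] treat unbounded domains, again in terms of $G$.

In high dimension, $G$ is a pessimistic scale. Take isotropic gradients, with $\lambda\approx\sigma^2T$ and $G\approx\sigma\sqrt d$, and let $k=\epsilon T$. Then $DGk\approx\epsilon\sqrt d\cdot\sigma DT$. A constant prediction already has robust regret at most $D\sqrt{\lambda T}\approx\sigma DT$. So the bound says nothing once $\epsilon\ge d^{-1/2}$.

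## Results

Theorem 4.1 gives a randomized learner that knows $\lambda$ but not $k$. With probability $1-\delta$, for every $k$ and every $(k,\lambda)$-good set $S$,
$$\text{Robust-Regret}_T(S)\le 2D\sqrt{\lambda+\textstyle\sum_{t\in S}\|g_t\|^2}+150L^4D\sqrt{k\lambda}.$$
In the isotropic example the outliers cost $O(L^4\sqrt\epsilon\cdot\sigma DT)$, which is the offline rate up to logarithms. The good gradients need no individual bound beyond the one implied by $\lambda$.

| Learner | Cost of $k\ge1$ outliers | Stored numbers | Must know |
|---|---|---|---|
| Top-$k$ filter [9] | $DGk$ | $d+k$ | $k$ |
| Theorem 4.1(b), deterministic | $L^2d^{1/4}D\sqrt{k\lambda}$ | $dL^2$ | $\lambda$ |
| Theorem 4.1(c), deterministic | $L^4D\sqrt{k\lambda}$ | $d^2L^4$ | $\lambda$ |
| **Theorem 4.1(a), randomized** | $L^4D\sqrt{k\lambda}$ | $dL^4\ln(T/\delta)$ | $\lambda$ |

Table 1: Guarantees up to constant factors. The first row remains the best one when $k\lesssim\lambda/G^2$.

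Knowledge of $k$ can replace knowledge of $\lambda$, at the price of one more logarithm (Corollary 4.2). Theorem 5.2 gives the lower bound for deterministic learners. In prediction with expert advice, an adversary who merely sees the predictions already forces a polynomial increase in memory [14]. In our problem it does not.

Several ingredients are borrowed:

- Lemma 2.2(a) is the $H^\infty$ bound of Hassibi, Sayed and Kailath [11].
- Lemma 2.2(b) uses the classical logarithmic bound for triangular truncation [13]. A related dyadic argument appears in [15].
- Outlier scores are sketched by random probes in [6, 5].
- Prefix sums are assembled from dyadic blocks in [8]. Retiring a sketch once its output is revealed is standard in adversarially robust streaming [1, 20].
- Our step size contains the adaptive rule of [7]. Regularization that grows in response to the iterates is used, in a different form, in [21].

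## Outline

Section 2 estimates the sum of the good vectors in a stream. Section 3 turns any such estimator into an online learner. Its main tool is a base learner with optimal regret whose iterates have only polylogarithmic quadratic variation over all dyadic time scales. Section 4 combines the two. Section 5 states the lower bounds, the main one of which is proved in Appendix A.

# 2 Robust Sum Estimation

In this section we give two one-pass estimators. The first is deterministic and loses a factor $d^{1/4}$. The second is randomized and loses only logarithms.

## 2.1 Framework

We receive $g_1,\dots,g_n\in\mathbb R^d$ with $n\le T$, and we know $\lambda>0$.

**Definition 2.1.** (Repair, accurate estimate)
A sequence $g_1^\circ,\dots,g_n^\circ$ is a *$(k,\lambda)$-repair* of the stream if it differs from the stream in at most $k$ positions and $\sum_t g_t^\circ g_t^{\circ\top}\preceq\lambda \mathbf I$. A vector $\hat g$ is *$K$-accurate* if $\|\hat g\|\le n\sqrt\lambda$ and
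$$\Big\|\hat g-\sum_tg_t^\circ\Big\|\le K\sqrt{k\lambda}\qquad\text{for every }k\ge0\text{ and every }(k,\lambda)\text{-repair.}$$

A $(k,\lambda)$-good set gives a repair, by replacing the omitted vectors with zero. Given a repair, we call position $t$ *good* if $g_t=g_t^\circ$, and *bad* otherwise. By Cauchy–Schwarz, for any vectors and any index set $A$,
$$\sum_{t\in A}g_tg_t^\top\preceq\Lambda \mathbf I\quad\Longrightarrow\quad\Big\|\sum_{t\in A}g_t\Big\|\le\sqrt{|A|\Lambda}.\tag{1}$$
In particular, $\sum_tg_t^\circ$ is within $\sqrt{k\lambda}$ of the sum of the good vectors.

## 2.2 Robust Estimation via Clipping

**Algorithm 1:** Clipped Class Sums

1. Discard $g_t$ if $\|g_t\|^2>\lambda$.
2. Put $g_t$ in class $i\in\{1,\dots,L-1\}$ if $\lambda2^{-i}<\|g_t\|^2\le\lambda2^{1-i}$. Put the remaining vectors in class $L$.
3. Project the sum of class $i$ onto the ball of radius $r_i=\sqrt{d2^i\lambda}$ around the origin. Return the sum of these projections.

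**Lemma 2.1.** (Accuracy of Algorithm 1)
The output is $3\sqrt L\,d^{1/4}$-accurate.

*Proof.* The norm condition is immediate. Fix a repair. No good vector is discarded, and the squared norms of the good vectors sum to at most $d\lambda$. Hence class $i$ holds at most $d2^i$ good vectors; for $i=L$ this follows from $n\le T$. By (1), their sum lies in the ball of radius $r_i$.

Let class $i$ hold $k_i$ bad vectors. After projection, the error of this class is at most $k_i\sqrt{\lambda2^{1-i}}$, and also at most $2r_i$. Its square is at most the product of these two bounds, hence at most $3k_i\lambda\sqrt d$. The total error is therefore at most $\sqrt{3Lk\lambda}\,d^{1/4}+\sqrt{k\lambda}$. □

## 2.3 Robust Estimation via a Chain of Learners

To remove the factor $d^{1/4}$, we must detect directions of abnormally large variance without storing a matrix. We label the stream by a random linear function and train an online least-squares learner on these labels. A second learner is trained on the predictions of the first, and so on. Directions of large variance pass through this chain almost unchanged, while predictions on good vectors shrink. We reject vectors whose predictions stay large.

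The *least-mean-squares* (LMS) learner on an index set $F$ starts at $w=0$. For $t\in F$ in increasing order, it predicts $\hat y_t=\langle g_t,w\rangle$, receives a label $y_t$, and sets $w\leftarrow w+\eta(y_t-\hat y_t)g_t$.

**Lemma 2.2.** (Properties of LMS)
Suppose that $\eta\|g_t\|^2\le1$ for all $t\in F$.

(a) For every $v\in\mathbb R^d$,
$$\sum_{t\in F}(\hat y_t-\langle g_t,v\rangle)^2\le\frac{\|v\|^2}{\eta}+\sum_{t\in F}(y_t-\langle g_t,v\rangle)^2.$$

(b) Let $A\subseteq F$. If $\sum_{t\in A}g_tg_t^\top\preceq\lambda \mathbf I$ and $\sum_{t\in F}g_tg_t^\top\preceq\Lambda \mathbf I$, then
$$\sum_{t\in A}\hat y_t^2\le4\eta^2L^2\lambda\Lambda\sum_{t\in F}y_t^2.$$

*Proof.* Put $r_t=y_t-\hat y_t$ and $a_t=\hat y_t-\langle g_t,v\rangle$. One update changes $\|w-v\|^2$ by
$$2\eta r_ta_t+\eta^2r_t^2\|g_t\|^2\le\eta\big((r_t+a_t)^2-a_t^2\big).$$
Summing over $t$ gives (a).

For (b), write $(\hat y_t)_{t\in A}=\eta Nr$, where $N_{tt'}=\langle g_t,g_{t'}\rangle\mathbb 1\{t'<t\}$ for $t\in A$ and $t'\in F$. Every pair $t'<t$ has a unique dyadic interval with $t'$ in its left half and $t$ in its right half. Split $N$ into at most $L$ matrices according to the length of this interval.

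Each of these matrices consists of rectangular blocks on disjoint rows and columns. Each block is a submatrix of $(\langle g_t,g_{t'}\rangle)_{A\times F}$, so it has norm at most $\sqrt{\lambda\Lambda}$. Thus $\|N\|\le L\sqrt{\lambda\Lambda}$. Finally, (a) with $v=0$ gives $\|r\|\le2\|y\|$. □

We next need a rejection rule that does not depend on $k$. The *quota rule with budget $B$* receives at most $T$ scores $\tau_t\ge0$. It rejects scores above $B$ and accepts scores of at most $B/T$. For each $i=1,\dots,L-1$, it accepts the first $2^i$ scores in $(B2^{-i},B2^{1-i}]$ and rejects the later ones.

**Lemma 2.3.** (Quota rule)
The accepted scores sum to at most $2LB$. If deleting some $k$ of the scores leaves a total of at most $B$, then at most $k$ scores are rejected.

*Proof.* The scores of at most $B/T$ contribute at most $B$. Each of the other $L-1$ ranges contributes at most $2B$.

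Among the undeleted scores, none exceeds $B$ and at most $2^i$ lie in range $i$. So in each range, and above $B$, there are no more rejections than deleted scores. □

**Algorithm 2:** Chain Filter

**Input:** $\lambda$ and a number of probes $m$. Set $P=\lceil\log_2L\rceil$, $\Lambda_p=289L^5\lambda\,T^{2^{-p}}$ and $E_j=T\lambda2^{-j}$.

1. Reject $g_t$ if $\|g_t\|^2>\lambda$.
2. Pass the survivors through phases $p=0,\dots,P-1$. In phase $p$, let $F_0$ be the indices that enter, let $\eta=(64L^3\lambda\Lambda_p)^{-1/2}$, and put $y^{(0)}_t(z)=\langle g_t,z\rangle$ for $z\in\mathbb R^d$. For stages $j=1,\dots,L$:
   - Let $y_t^{(j)}(z)$ be the predictions of LMS run on $F_{j-1}$ with labels $y_t^{(j-1)}(z)$.
   - Draw standard Gaussian probes $z_1,\dots,z_m$, used only for the scores of this stage. Give $t\in F_{j-1}$ the score $\tau_t=\frac1m\sum_iy_t^{(j)}(z_i)^2$.
   - Let $F_j\subseteq F_{j-1}$ be the indices accepted by the quota rule with budget $E_j/(4L)$.

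   The set $F_L$ leaves the phase.
3. Return $\sum_{t\in F}g_t$, where $F$ is the set that leaves the last phase.

**Theorem 2.4.** (Guarantee for Algorithm 2)
Let the stream be independent of the probes. With probability at least $1-2nL^2e^{-m/11}$, all of the following hold.

(a) $\sum_{t\in F}g_tg_t^\top\preceq578L^5\lambda \mathbf I$.

(b) If the stream has a $(k,\lambda)$-repair, then at most $L^2k$ vectors are rejected.

(c) The output is $25L^{5/2}$-accurate.

*Proof.* **Scores.** Once $F_0,\dots,F_{j-1}$ are fixed, the predictions are linear in $z$. Write $y_t^{(j)}(z)=\langle u_t^{(j)},z\rangle$. The vectors $u_t^{(j)}$ depend only on the stream and on the probes of earlier stages. Conditionally on these, $\tau_t$ is distributed as $\|u_t^{(j)}\|^2\chi^2_m/m$. By the Chernoff bound,
$$\tfrac12\|u_t^{(j)}\|^2\le\tau_t\le2\|u_t^{(j)}\|^2\tag{2}$$
fails with probability at most $2e^{-m/11}$. There are $PL\le L^2-1$ stages. Assume from now on that (2) holds for every score.

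**Decay along the chain.** In every phase,
$$\sum_{t\in F_j}\|u_t^{(j)}\|^2\le E_j\qquad(0\le j\le L).\tag{3}$$
For $j=0$ this follows from line 1. For $j\ge1$ it follows from (2) and the first part of Lemma 2.3.

**Proof of (a).** Fix a phase $p$ and a unit vector $v$. Since $\eta\lambda\le1$, Lemma 2.2 applies. Put
$$\Gamma_j=\sum_{t\in F_j}\big(y_t^{(j)}(v)-\langle g_t,v\rangle\big)^2 .$$
Then $\Gamma_0=0$. Lemma 2.2(a) and $F_j\subseteq F_{j-1}$ give $\Gamma_j\le\Gamma_{j-1}+1/\eta$. Together with (3),
$$\sum_{t\in F_L}\langle g_t,v\rangle^2\le2\Gamma_L+2E_L\le16\sqrt{L^5\lambda\Lambda_p}+\lambda\le17\sqrt{L^5\lambda\Lambda_p}=\Lambda_{p+1}.$$
The vectors entering phase $0$ satisfy $\sum g_tg_t^\top\preceq T\lambda \mathbf I\preceq\Lambda_0\mathbf I$. So for every $p$, the vectors entering phase $p$ satisfy $\sum g_tg_t^\top\preceq\Lambda_p\mathbf I$. Since $T^{2^{-P}}\le2$, we have $\Lambda_P\le578L^5\lambda$.

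**Proof of (b).** Fix a repair. Line 1 rejects only bad vectors. At stage $j$ of phase $p$, apply Lemma 2.2(b) with $z$ running through an orthonormal basis, and add the results. With (2) and (3), the scores of the good vectors in $F_{j-1}$ sum to at most
$$2\cdot4\eta^2L^2\lambda\Lambda_pE_{j-1}=\frac{E_j}{4L}.$$
This is the budget, so the stage rejects at most $k$ vectors by Lemma 2.3. The total is at most $(PL+1)k\le L^2k$.

**Proof of (c).** Line 1 gives the norm condition. Apply (1) to the accepted bad vectors, to the rejected good vectors, and to the vectors $g_t^\circ$ at bad positions. The error is at most
$$\big(\sqrt{578L^5}+L+1\big)\sqrt{k\lambda}\le25L^{5/2}\sqrt{k\lambda}.\qquad\square$$

### Computational Complexity

All stages run together in one pass. Each probe of stage $j$ is stored with the $j$ weight vectors of its own chain. When $g_t$ reaches stage $j$, the $j$th learner of every probe of stages $j,\dots,L$ predicts and updates. Stage $j$ then decides whether $g_t$ moves on. The filter therefore stores $O(dmL^3)$ numbers and uses $O(dmL^3)$ operations per vector.

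If we take $m=d$ and use as probes $\sqrt d$ times the standard basis vectors, then $\tau_t=\|u_t^{(j)}\|^2$ exactly. This gives a deterministic filter for which (a)–(c) always hold.

# 3 Robust Online Learning via Block Estimates

In this section we show that estimates of sums suffice for online learning, even though each estimate becomes available only after its rounds have been played.

## 3.1 Framework

A *block* is an interval $I=\{(i-1)2^j+1,\dots,i2^j\}\subseteq\{1,\dots,T\}$ with $i$ odd and $0\le j<L$. Each round lies in at most $L$ blocks. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into a set $\mathcal P(t)$ of blocks, and
$$I\in\mathcal P(t)\iff i2^j\le t<(i+1)2^j.\tag{4}$$
Suppose that each block supplies an estimate $\hat g_I$ after its last round. We will give a base learner the vectors
$$b_t=\sum_{I\in\mathcal P(t)}\hat g_I-\sum_{I\in\mathcal P(t-1)}\hat g_I,\tag{5}$$
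where $\mathcal P(0)$ is empty. By (4), the error of $\hat g_I$ is added in round $i2^j$ and withdrawn in round $(i+1)2^j$. It harms the learner only to the extent that the prediction moves between these two rounds. So we need a base learner that moves little at every time scale.

## 3.2 A Base Learner with Small Variation

The following learner is pulled toward one earlier iterate for each time scale. This pull makes every movement produce negative regret. The learner spends that gain on stronger regularization, which slows its later movements.

**Algorithm 3:** Anchored Gradient Descent

Choose $h_0\in\mathcal H$. Set $b_0=0$ and $\beta_1=0$. Write $V_t=\lambda+\sum_{t'\le t}\|b_{t'}\|^2$ and $J_t=\{0\le j<L:2^j\text{ divides }t\}$.

**for** $t=1,2,\dots$ **do**

1. Set $\rho_t=\sqrt{V_{t-1}}/D+\beta_t$.
2. Predict
$$h_t=\operatorname*{argmin}_{h\in\mathcal H}\ \langle b_{t-1},h\rangle+\frac{\rho_t}2\Big(\|h-h_{t-1}\|^2+\frac1L\sum_{j\in J_t}\|h-h_{t-2^j}\|^2\Big).$$
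3. Set $q_t=\sum_{j\in J_t}\|h_t-h_{t-2^j}\|^2$ and $\beta_{t+1}=\beta_t+\rho_tq_t/(4LD^2)$.
4. Receive $b_t$.

**Lemma 3.1.** (Regret and Variation of Algorithm 3)
For every sequence $b_1,\dots,b_T$ and every $h^*\in\mathcal H$,
$$\sum_{t=1}^T\langle b_t,h_t-h^*\rangle\le2D\sqrt{V_T}.$$
If $\|b_t\|\le2T\sqrt\lambda$ for all $t$, then also $\sum_{t=1}^Tq_t\le9L^2D^2$.

*Proof.* Run the algorithm up to $t=T+1$. Put $\phi_t(a)=\|h^*-a\|^2-\|h^*-h_t\|^2-\|h_t-a\|^2$. First-order optimality in line 2 gives
$$\langle b_{t-1},h_t-h^*\rangle\le\frac{\rho_t}2\Big(\phi_t(h_{t-1})+\frac1L\sum_{j\in J_t}\phi_t(h_{t-2^j})\Big).$$
Add $\langle b_{t-1},h_{t-1}-h_t\rangle$ to both sides and sum over $t\le T+1$. The left side becomes the regret. We split the right side into three groups of terms.

The first group consists of the distances to $h^*$. Since $\rho_t$ is nondecreasing, for each $j$ we have
$$\sum_{t:\,j\in J_t}\rho_t\big(\|h^*-h_{t-2^j}\|^2-\|h^*-h_t\|^2\big)\le\rho_{T+1}D^2.$$
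These sums have total weight $\frac12(1+L\cdot\frac1L)=1$. So they contribute at most $D\sqrt{V_T}+D^2\beta_{T+1}$.

The second group consists of the terms
$$\langle b_{t-1},h_{t-1}-h_t\rangle-\frac{\rho_t}2\|h_t-h_{t-1}\|^2\le\frac{\|b_{t-1}\|^2}{2\rho_t}\le\frac{D\|b_{t-1}\|^2}{2\sqrt{V_{t-1}}}.$$
They sum to at most $D\sqrt{V_T}$.

The remaining terms equal $-\sum_t\rho_tq_t/(2L)=-2D^2\beta_{T+2}$. Altogether,
$$\sum_{t=1}^T\langle b_t,h_t-h^*\rangle\le2D\sqrt{V_T}-D^2\beta_{T+2},\tag{6}$$
which proves the first claim.

The left side of (6) is at least $-D\sqrt{TV_T}$. Hence $\beta_{T+2}\le(2+\sqrt T)\sqrt{V_T}/D$. Put $\alpha=\sqrt\lambda/D$. Under the assumption on $b_t$ we have $V_T\le5T^3\lambda$, and so $1+\beta_{T+2}/\alpha\le9T^2$.

On the other hand, $\beta_t$ grows exponentially with the variation. Let $x_t=q_t/(4LD^2)\le1/4$. Since $\rho_t\ge\alpha+\beta_t$,
$$\alpha+\beta_{t+1}\ge(\alpha+\beta_t)(1+x_t)\ge(\alpha+\beta_t)e^{4x_t/5}.$$
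Therefore $\sum_tq_t\le5LD^2\ln(9T^2)\le9L^2D^2$, using $T=2^{L-1}$ and $L\ge2$. □

## 3.3 From Block Estimates to Regret

**Theorem 3.2.** (Reduction)
Suppose that $\|\hat g_I\|\le|I|\sqrt\lambda$ for every block, and run Algorithm 3 on the vectors (5). For an arbitrary sequence $g_1^\circ,\dots,g_T^\circ$, put
$$e_I=\sum_{t\in I}g_t^\circ-\hat g_I,\qquad\mathcal E^2=\sum_I\|e_I\|^2.$$
Then, for every $h^*\in\mathcal H$,
$$\sum_{t=1}^T\langle g_t^\circ,h_t-h^*\rangle\le2D\sqrt{\lambda+\textstyle\sum_t\|g_t^\circ\|^2}+6LD\,\mathcal E.$$

*Proof.* We have $\|b_t\|\le2T\sqrt\lambda$, so both parts of Lemma 3.1 apply. By (5),
$$g_t^\circ-b_t=\sum_{I\in\mathcal P(t)}e_I-\sum_{I\in\mathcal P(t-1)}e_I .$$
After cancellation, the right side has at most one term for each block length. Each $e_I$ appears in at most two rounds. Hence $\sum_t\|g_t^\circ-b_t\|^2\le2L\mathcal E^2$. Lemma 3.1 and the triangle inequality give
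$$\sum_t\langle b_t,h_t-h^*\rangle\le2D\sqrt{\lambda+\textstyle\sum_t\|g_t^\circ\|^2}+2D\sqrt{2L}\,\mathcal E.$$

Write $[T]=\{1,\dots,T\}$, and let $i,j$ be the parameters of the block $I$. By (4),
$$\sum_t\langle g_t^\circ-b_t,h_t-h^*\rangle=\langle e_{[T]},h_T-h^*\rangle+\sum_{I\ne[T]}\langle e_I,\,h_{i2^j}-h_{(i+1)2^j}\rangle.$$
The squared displacements in the last sum are distinct terms of $\sum_tq_t$. By Cauchy–Schwarz, the right side is at most $\mathcal E D\sqrt{1+9L^2}$. Add the two bounds and use $2\sqrt{2L}+\sqrt{1+9L^2}\le6L$. □

# 4 Robust Online Learning Algorithms

We now combine the estimators of Section 2 with the reduction, and then give two consequences.

## 4.1 The Main Algorithm

**Algorithm 4:** Robust Anchored Gradient Descent

**for** $t=1$ **to** $T$ **do**

1. Predict $h_t$ with Algorithm 3, and observe $g_t$.
2. For every block that begins at $t$, start a new estimator with fresh random bits.
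3. Give $g_t$ to the estimator of every block that contains $t$.
4. Read $\hat g_I$ from the block $I$ that ends at $t$, and delete its estimator.
5. Give the vector $b_t$ of (5) to Algorithm 3.

**Theorem 4.1.** (Regret Bound for Algorithm 4)
Let $T$, $\lambda>0$ and $\delta\in(0,1)$ be given, and consider any adversary as in Definition 1.1. For each of the three choices below, the bound
$$\sum_{t=1}^T\langle g_t^\circ,h_t-h^*\rangle\le2D\sqrt{\lambda+\textstyle\sum_t\|g_t^\circ\|^2}+C\,D\sqrt{k\lambda}\tag{7}$$
holds simultaneously for all $k$, all $(k,\lambda)$-repairs of the observed gradients, and all $h^*\in\mathcal H$. In particular, every $(k,\lambda)$-good set $S$ satisfies
$$\text{Robust-Regret}_T(S)\le2D\sqrt{\lambda+\textstyle\sum_{t\in S}\|g_t\|^2}+C\,D\sqrt{k\lambda}.$$

(a) With Algorithm 2 and $m=\lceil11\ln(2TL^3/\delta)\rceil$, this holds with probability at least $1-\delta$ for $C=150L^4$.

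(b) With Algorithm 1, it always holds for $C=18L^2d^{1/4}$.

(c) With the deterministic version of Algorithm 2, it always holds for $C=150L^4$.

*Proof.* Suppose that every $\hat g_I$ is $K$-accurate for its block. Fix a repair, and let $k_I$ be the number of its bad positions in $I$. Its restriction to $I$ is a $(k_I,\lambda)$-repair. Since $\sum_Ik_I\le Lk$, we get $\mathcal E^2\le K^2Lk\lambda$. Theorem 3.2 now gives (7) with $C=6L^{3/2}K$. The robust regret bound follows from convexity, taking $g_t^\circ=g_t\mathbb 1\{t\in S\}$. With the values of $K$ from Section 2, this proves (b) and (c).

For (a) we must account for the adaptivity of the adversary. The prediction $h_t$ uses only blocks that ended before round $t$. So the probes of a block $I$ influence no prediction up to and including the last round of $I$. The gradients $(g_t)_{t\in I}$ are therefore independent of these probes, and Theorem 2.4 applies to each block. Since $\sum_I|I|\le TL$, the total failure probability is at most $2TL^3e^{-m/11}\le\delta$. □

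### Computational Complexity

At most $L$ estimators are active at any time. We also store the estimates of the blocks in $\mathcal P(t)$ and, for each $j$, the latest iterate whose index is a multiple of $2^j$. Line 2 of Algorithm 3 is one Euclidean projection onto $\mathcal H$.

Apart from this projection, the number of stored reals and the number of operations per round are both $O(dL^4\ln(T/\delta))$ in case (a). They are $O(dL^2)$ in case (b) and $O(d^2L^4)$ in case (c).

## 4.2 Robustness When the Scale Is Unknown

**Corollary 4.2.** (Known $k$, Unknown $\lambda$)
Suppose the learner is given $k\ge1$ and any $\lambda_0>0$, instead of $\lambda$. Put $\lambda_S=\max\{\lambda_0,\|\sum_{t\in S}g_tg_t^\top\|\}$ and $M=2+\log_2(\lambda_S/\lambda_0)$. With the time and memory of Theorem 4.1(a), the learner can ensure that, with probability $1-\delta$, every $S$ omitting at most $k$ rounds satisfies
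$$\text{Robust-Regret}_T(S)=O\Big(D\sqrt{M\textstyle\sum_{t\in S}\|g_t\|^2}+ML^4D\sqrt{k\lambda_S}\Big).$$

*Proof.* Run the learner of Theorem 4.1(a) with $\lambda=\lambda_0$ and confidence parameter $\delta/T$. As soon as the blocks of some one length have together rejected more than $L^2k$ vectors, double $\lambda$ and restart with fresh random bits.

Up to its end, an epoch coincides with a run that never restarts. There are at most $T$ epochs, so with probability $1-\delta$ all scores satisfy (2). By Theorem 2.4(b), an epoch with $\lambda\ge\lambda_S$ then never ends. Hence $\lambda\le2\lambda_S$ throughout, and there are at most $M$ epochs.

Pad an epoch to length $T$ with zero vectors, which have score zero and are never rejected. Take $g_t^\circ=g_t\mathbb 1\{t\in S\}$, and let block $I$ reject $n_I$ vectors. Theorem 2.4(a) and (1) give
$$\|e_I\|\le\sqrt{578L^5k_I\lambda}+\sqrt{n_I\lambda_S}.$$
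For each block length, the $n_I$ sum to at most $L^2k+1$. Thus $\mathcal E^2=O(L^6k\lambda_S)$. Apply Theorem 3.2 to each epoch and sum, using Cauchy–Schwarz for the first term. □

## 4.3 Robust Stochastic Optimization

Let $f$ be convex on $\mathcal H$, and not necessarily smooth. At $h_t$, an oracle produces a vector $g_t^\circ$ with $\|g_t^\circ\|\le G$. Conditionally on the past, its mean is a subgradient of $f$ at $h_t$, and its second-moment matrix is at most $\sigma^2\mathbf I$, where $\sigma\le G$. An adversary sees each $g_t^\circ$ when it is produced, and replaces at most $\epsilon T$ of them. Neither the oracle nor the adversary sees the learner's random bits.

**Corollary 4.3.** (One-Pass Stochastic Optimization)
Run the learner of Theorem 4.1(a) with $\lambda=2\sigma^2T+6G^2\ln(d/\delta)$, and let $\bar h$ be its average prediction. With probability at least $1-3\delta$,
$$f(\bar h)-\min_{\mathcal H}f=O\Big(L^4D\Big(\sigma\sqrt\epsilon+G\sqrt{\ln(2d/\delta)/T}\Big)\Big).$$

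*Proof.* We use the matrix Chernoff bound for adapted sequences [19]. If positive semidefinite $d\times d$ matrices have norm at most $G^2$ and their conditional means sum to at most $\mu \mathbf I$, then their sum has norm above $2\mu$ with probability at most $d(e/4)^{\mu/G^2}$.

Taking $\mu=\lambda/2$ shows that $(g_t^\circ)$ is an $(\epsilon T,\lambda)$-repair with probability at least $1-\delta$. Let $h^*$ minimize $f$. By convexity and the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$T\big(f(\bar h)-f(h^*)\big)\le\sum_t\langle g_t^\circ,h_t-h^*\rangle+GD\sqrt{2T\ln(1/\delta)}.$$
Now apply (7). □

# 5 Lower Bounds

We first check that the term $D\sqrt{k\lambda}$ is necessary. This is the construction of [9], rescaled.

**Lemma 5.1.** (Unrestricted Learners)
Let $1\le k\le T$. For every learner there is a random sequence of linear losses on which the largest robust regret over $(k,\lambda)$-good sets has expectation at least $D\sqrt{k\lambda}/4$.

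*Proof.* Let $a\pm\frac D2e\in\mathcal H$, with $\|e\|=1$. Put $g_t=\xi_t\sqrt{\lambda/k}\,e$ for $t\le k$, with independent uniform signs $\xi_t$. Put $g_t=0$ afterwards. Let $S_\pm$ omit the rounds with $\xi_t=\mp1$. Both sets are $(k,\lambda)$-good. Their regrets against $a\mp\frac D2e$ add up to
$$\sqrt{\lambda/k}\,\Big(\sum_{t\le k}\xi_t\langle e,h_t-a\rangle+\frac{kD}2\Big),$$
which has expectation $D\sqrt{k\lambda}/2$. □

**Definition 5.1.** (Deterministic learner with $s$ bits)
Between rounds, the learner is in one of at most $2^s$ states. Its prediction is a function of $t$ and the state. Its next state is a measurable function of $t$, the state and $g_t$. These functions may depend on $k$, $\lambda$ and $T$, and need not be computable.

**Theorem 5.2.** (Deterministic Learners)
There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be the unit ball, and let $d\le s\le d^2$, $k\ge d$, $T\ge kd/\sqrt s$ and $\lambda>0$. For every deterministic learner with $s$ bits, there are linear losses and a $(k,\lambda)$-good set $S$ with
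$$\text{Robust-Regret}_T(S)\ge c\sqrt{k\lambda}\,\Big(\frac{d^2}{s}\Big)^{1/4}.$$

The proof is in Appendix A. When $k\ge d$ we have $\sum_{t\in S}\|g_t\|^2\le d\lambda\le k\lambda$. So in the same regime, Theorem 4.1(a) gives robust regret $O(L^4\sqrt{k\lambda})$. A deterministic learner with this guarantee needs $\Omega(d^2/L^{16})$ bits. With nearly linear memory it loses a factor $d^{1/4}$ up to logarithms, which is the factor in Theorem 4.1(b).

**Remark.** The lower bound counts bits, whereas the upper bounds count real numbers and assume exact arithmetic. Our algorithms use only arithmetic, square roots, comparisons, Gaussian draws and projections. We do not give a rounding analysis here.

# 6 Conclusion

Given a spectral bound on the good gradients, outliers in adversarial online convex optimization cost what they cost in offline robust statistics, up to logarithmic factors. This can be achieved in nearly linear time and memory, even against an adversary who sees every prediction.

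Both obstacles identified in [18] can thus be overcome. A chain of least-squares learners examines a population of points in one pass. Batch estimates become useful without an i.i.d. assumption once the base learner has small variation at every time scale. For deterministic learners, the doubt about streaming was justified, since they need nearly quadratic memory.

We have not optimized the power of $\log T$. We also do not know the exact trade-off for deterministic learners whose memory lies strictly between linear and quadratic.

# A Lower Bound for Deterministic Learners

Here we prove Theorem 5.2. The good gradients will share a drift $v$, which the outliers cancel. We reweight the stream so that the learner's state at regular checkpoints is independent of $v$. A small memory makes this reweighting cheap in relative entropy.

We use three standard facts.

- **(F1)** [17] Let $\gamma$ be a standard Gaussian measure and let $\gamma(A)>0$. There is a coupling of $X\sim\gamma(\cdot\mid A)$ and $X'\sim\gamma$ whose expected squared Euclidean distance is at most $2\ln(1/\gamma(A))$.
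- **(F2)** [3] An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+x$ with probability at most $e^{-x^2/2}$.
- **(F3)** The variational inequality $\mathbb E_{\mathbb Q}Y\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^Y$. In particular, $\mathbb Q(A)\ln(1/\mathbb P(A))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$.

*Proof of Theorem 5.2.* **Parameters.** Let $c_0>0$ be a small absolute constant, and put $r=\lfloor c_0d/\sqrt s\rfloor$. If $r<2$, then $d^2/s$ is bounded by a constant and Lemma 5.1 suffices.

So assume $r\ge2$. Since $s\ge d$, we have $d\ge r^2/c_0^2$. Put
$$p=\lfloor d/(4r^2)\rfloor\ge d/(8r^2),\qquad n=\lfloor k/p\rfloor\,pr,\qquad\xi=\frac s{pd}\le8c_0^2 .$$
Then $d\le kr/2\le n\le T$. We divide the first $n$ rounds into *segments* of $pr$ rounds, and each segment into $p$ groups of $r$ rounds. All later gradients are zero.

**The reference law $\mathbb P$.** Draw $v\sim N(0,\mathbf I/d)$. In every group, independently choose one uniformly random round as the outlier. There are at most $k$ outliers. Let $S$ be the set of other rounds among the first $n$. The later rounds are good as well, but contribute nothing.

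For each segment, define $\theta\in\mathbb R^{pr}$ by $\theta_t=1$ on $S$ and $\theta_t=1-r$ on outliers. Within a group, $\mathbb E\theta\theta^\top=r\mathbf I-\mathbf 1\mathbf 1^\top$. Different groups are independent and have mean zero. Therefore
$$\mathbb E\,\theta\theta^\top\preceq r\mathbf I,\qquad\omega:=\|\theta\|^2/d=pr(r-1)/d\le1/4.$$
With an independent $pr\times d$ standard Gaussian matrix $Z$ for each segment, put
$$X=\theta v^\top+W,\qquad W=(\mathbf I-\theta\theta^\top/d)^{1/2}Z.$$
The gradients in the segment are the rows $X_t$, multiplied by $\sqrt{\lambda/(25n)}$.

Consider one segment on its own. Given $\theta$, the pair $(v,X)$ is jointly Gaussian. Computing its covariance shows that:

1. $X$ is a standard Gaussian matrix, independent of $\theta$.
2. Given $X$ and $\theta$, the law of $v$ is $N\big(X^\top\theta/d,\,(1-\omega)\mathbf I/d\big)$.

**One segment.** Fix a segment and the learner's state at its start. The state at its end is a function $y(X)$. Let $\pi$, $\pi_v$ and $\pi_{v,\theta}$ be its unconditional law, its law given $v$, and its law given $(v,\theta)$. They have the same support, because $X$ has a positive density given $(v,\theta)$. We claim that
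$$\mathbb E_v\,\mathrm{KL}(\pi\|\pi_v)\le rs/d=\xi\,pr.\tag{8}$$

By convexity of relative entropy, then Bayes' rule and property 1,
$$\mathbb E_v\mathrm{KL}(\pi\|\pi_v)\le\mathbb E_{\theta,v}\mathrm{KL}(\pi\|\pi_{v,\theta})=\sum_y\pi(y)\,\mathbb E_\theta\,\mathrm{KL}\big(\mathrm{law}(v)\,\big\|\,\mathrm{law}(v\mid y,\theta)\big).$$
For each $y$, use (F1) to couple $X$, conditioned on $y(X)=y$, with an unconditioned $X'$. This coupling does not depend on $\theta$. The two laws of $v$ are mixtures of the Gaussians in property 2, over $X'$ and $X$ respectively. Joint convexity gives
$$\mathbb E_\theta\,\mathrm{KL}\big(\mathrm{law}(v)\,\big\|\,\mathrm{law}(v\mid y,\theta)\big)\le\frac{\mathbb E\|(X-X')^\top\theta\|^2}{2d(1-\omega)}\le\frac{r\,\mathbb E\|X-X'\|_F^2}{2d(1-\omega)}\le\frac{r\ln(1/\pi(y))}{d(1-\omega)}.$$
The entropy of $\pi$ is at most $s\ln2$, and $\ln2\le1-\omega$. This proves (8).

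**The reweighted law $\mathbb Q$.** Let $d\mathbb Q/d\mathbb P$ be the product over all segments of $\pi(y)/\pi_v(y)$. Here $y$ is the state at the end of the segment, and $\pi,\pi_v$ are taken at its actual starting state. Given $v$ and the earlier segments, each factor has mean one.

Under $\mathbb Q$, the vector $v$ keeps its law, and the states at the segment boundaries move according to $\pi$. These states are therefore independent of $v$. Summing (8) over the segments gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\xi n.\tag{9}$$

**The learner gains little.** Fix a segment and its starting state. Let $Y=\sum_t\langle X_t,h_t\rangle$, where the sum runs over the rounds of $S$ in this segment. Under the one-segment reference law of $(v,\theta,Z)$, property 1 and $\|h_t\|\le1$ give $\mathbb Ee^{xY}\le e^{x^2pr/2}$ for all real $x$. Hence $\mathbb Ee^{x|Y|}\le2e^{x^2pr/2}$.

Under $\mathbb Q$, given the starting state, $v$ is still $N(0,\mathbf I/d)$. So by (8), the conditional law of $(v,\theta,Z)$ has relative entropy at most $\xi pr$ with respect to that reference law. Apply (F3) to $x|Y|$ and optimize over $x$. Since $\xi pr=rs/d\ge2$,
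$$\mathbb E_{\mathbb Q}|Y|\le\sqrt{2pr(\xi pr+\ln2)}\le2pr\sqrt\xi.$$
Summing over the segments and using Markov's inequality,
$$\mathbb Q\Big(\sum_{t\in S}\langle X_t,h_t\rangle<-n/16\Big)\le32\sqrt\xi.\tag{10}$$

**The good rounds keep their structure.** Stack the matrices $W$ of all segments into one $n\times d$ matrix, and put $\hat v=v/\|v\|$. Let $A$ be the event that $\|W\|>3\sqrt n$ or $\sum_{t\in S}\langle W_t,\hat v\rangle<-n/16$.

Under $\mathbb P$, given $v$ and the outlier positions, $W$ is a contraction applied to a standard Gaussian matrix. In particular, the sum in the definition of $A$ is a centered Gaussian with variance at most $n$. With (F2), we get $\mathbb P(A)\le2e^{-n/512}$. By (9) and (F3),
$$\mathbb Q(A)\le\frac{\xi n+\ln2}{n/512-\ln2}.\tag{11}$$

**Conclusion.** Recall that $\xi\le8c_0^2$ and $n\ge d\ge4/c_0^2$. For small enough $c_0$, the bounds (10) and (11) are both below $1/4$. So is the probability that $\|v\|\notin[1/2,2]$. Fix an outcome that avoids all three events.

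For $t\in S$ we have $X_t=v+W_t$. The matrix with these rows has norm at most $2\sqrt n+3\sqrt n$. After scaling, $\sum_{t\in S}g_tg_t^\top\preceq\lambda \mathbf I$. Since $|S|\ge n/2$, the comparator $h^*=-\hat v$ gives
$$\sum_{t\in S}\langle X_t,h_t-h^*\rangle\ge-\frac n{16}+\frac n4-\frac n{16}=\frac n8.$$
After scaling, the robust regret is at least $\sqrt{\lambda n}/40$. Finally, $n\ge kr/2\ge c_0kd/(4\sqrt s)$, which gives the stated bound. □
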